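\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\rd}{\mathrm d}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{Recovering v-transforms from the copulas they generate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The copula density formula for stochastically inverted v-transforms is strengthened from a construction to a two-way correspondence. For general base copulas, a necessary and sufficient condition is given for the density to determine the v-transform. For Gaussian base copulas, the Hellinger distance between two models is shown to be equivalent to an explicit distance between their margins, correlations and transformations. This holds for all measurable uniformity-preserving transformations. The result is applied to the open problem of maximum likelihood asymptotics in VT-ARMA processes, which is solved for linear and two-parameter v-transforms with smooth margins. The change point is estimated at the optimal rate $n/\ln n$. Its maximum likelihood estimator behaves in the limit like a single draw from the posterior distribution, and the likelihood-ratio statistic diverges under the null hypothesis.
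\end{abstract}

\section{Introduction}

This paper shows that the density formula behind v-transform models can be run backwards. We have two objectives. The first is to decide when, and how accurately, a v-transform can be read off from the distribution that it generates. The second is to deduce a large-sample theory for the associated time series models.

McNeil (2021) introduced v-transforms to link the probability-integral transform of a return with that of a volatility proxy. His Theorem 1 identifies them as the maps
\begin{equation}\label{vt}
\V(u)=\begin{cases}1-u-(1-\delta)\Psi(u/\delta),&u\le\delta,\\
u-\delta\Psi^{-1}\big((1-u)/(1-\delta)\big),&u>\delta,\end{cases}
\end{equation}
where $\delta\in(0,1)$ is the fulcrum and the generator $\Psi$ is an increasing homeomorphism of $[0,1]$. His Theorem 3 turns them into models. If $\bm V$ has copula density $c_{\bm V}$, and $\bm U$ is obtained by independent stochastic inversion of the components, then
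\begin{equation}\label{dens}
c_{\bm U}(u_1,\dots,u_d)=c_{\bm V}\big(\V_1(u_1),\dots,\V_d(u_d)\big)
\end{equation}
with $\V_1=\dots=\V_d=\V$. The copula of a Gaussian ARMA process, combined with a marginal distribution, yields a VT-ARMA process. McNeil fits these processes by maximum likelihood and leaves the asymptotic behaviour of the estimator open.

Subsequent work has widened the construction. Bladt and McNeil (2022) and Dias et al.\ (2026) combine it with D-vines. Quessy (2024) and Hofert and Pang (2026) apply piecewise monotone uniformity-preserving maps to the margins of a given copula. The closest results are those of McNeil et al.\ (2026), who invert piecewise smooth maps, and McNeil and Ne\v{s}lehov\'a (2026), who show that dependent randomization multiplies \eqref{dens} by an explicit weight. These results compute the density from its ingredients. We know of no uniqueness criterion or stability bound in the opposite direction, and of no limit theorem for the estimated fulcrum.

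We provide all three. Theorem~\ref{unique} characterizes uniqueness of the v-transform in \eqref{dens}. Theorem~\ref{stable} is a sharp quantitative converse for Gaussian copulas, with no monotonicity or continuity assumed of the transformations. Theorem~\ref{mle} gives the joint limit law of the global maximum likelihood estimator (MLE) in VT-ARMA models.

Several of our tools are classical. Exact identification of the transformations in the Gaussian case already follows from the canonical expansion of Lancaster (1958), which is related to the ACE method of Breiman and Friedman (1985). To obtain sharp stability we expand the square root of the density instead, and add a contraction argument for the tails. We localize the MLE by tests and nets, following Le Cam (1973), and study likelihood ratios in the manner of Ibragimov and Has'minskii (1981). Their theory, like that of Dachian (2006), treats jumps or power singularities, where the MLE converges to the maximizer of the limiting likelihood ratio. In our setting it does not.

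Section~\ref{s2} explains the phenomena in the simplest model. Section~\ref{s3} contains the converse results, Section~\ref{s4} specializes them to VT-ARMA processes, and Section~\ref{s5} deals with inference. Section~\ref{s6} concludes, and all proofs are in Appendix~\ref{app}.

\section{A motivating model}\label{s2}

Let $(Z_t)$ be a standardized Gaussian ARMA process and $(W_t)$ an independent sequence of iid uniform randomizers. In a VT-ARMA process, $X_t$ is a function of $(Z_t,W_t)$ with distribution function $F$, and $Z_t=\Phi^{-1}(\V(F(X_t)))$. Write $P$ for the correlation matrix of $\bm Z=(Z_1,\dots,Z_n)'$, and put $A=P^{-1}-I$ and $\bm\eta=A\bm Z$.

Suppose that the margin is uniform, $\V$ is linear and only $\delta$ is unknown. Moving the fulcrum changes the implied value of $\bm Z$ by a vector $\bm D$, and it changes the log-likelihood by
\begin{equation}\label{quad}
-\bm D'\bm\eta-\tfrac12\bm D'A\bm D.
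\end{equation}
Near the fulcrum, $\ln\V(u)$ equals $\omega(u-\delta)$ plus a constant, where
\begin{equation}\label{omega}
\omega(x)=\ln|x|+J\,I_{\{x<0\}}
\end{equation}
and $J$ is the logarithm of the ratio of the two absolute slopes.

\begin{lemma}\label{basic}
\begin{enumerate}
\item The variable $\eta_t$ is $N(0,A_{tt})$ and independent of $X_t$.
\item For all real $J$ and $h$, $\int_\R(\omega(x-h)-\omega(x))^2\rd x=(\pi^2+J^2)|h|$.
\end{enumerate}
\end{lemma}

The lemma suggests two effects, which we describe informally for now. First, close to the fulcrum, a change in $\ln\V$ reaches $Z_t$ divided by about $\sqrt{2\ln n}$. By part 2, \eqref{quad} should therefore resemble a Brownian motion with drift on the scale $(\ln n)/n$. Second, as $\delta$ approaches a single observation, the corresponding $D_t$ runs through all negative values while the others barely move. If $\eta_t>0$, this produces a narrow spike of height $\eta_t^2/(2A_{tt})$. The spikes are too thin to affect integrals of the likelihood, but they decide where its maximum lies.

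\section{Reversing the density formula}\label{s3}

A Borel map of $[0,1]$ into itself is \emph{uniformity-preserving} if it preserves Lebesgue measure. For such a map $\V_i$, let $Q_i(v)$ be the conditional law of a uniform variable $U$ given $\V_i(U)=v$. Stochastic inversion means sampling from $Q_i(v)$.

\subsection{Characterizing uniqueness}

\begin{definition}[Nonsingular v-transform]
A v-transform is nonsingular if $\Psi$ and $\Psi^{-1}$ are absolutely continuous.
\end{definition}

\begin{theorem}\label{unique}
Let $\V_1,\dots,\V_d$ be uniformity-preserving, let $\bm U$ have uniform margins, and suppose that $\bm V=(\V_1(U_1),\dots,\V_d(U_d))'$ has density $c_{\bm V}$.
\begin{enumerate}
\item $\bm U$ has density \eqref{dens} if and only if its conditional law given $\bm V$ is $Q_1(V_1)\otimes\dots\otimes Q_d(V_d)$ almost surely.
\item Suppose that \eqref{dens} holds and that $\V_i$ is a nonsingular v-transform. Assume that the conditional law $K_i(v)$ of $(V_j)_{j\ne i}$ given $V_i=v$ has a version with one-sided weak limits at every point of $[0,1]$. Consider all representations \eqref{dens} of $c_{\bm U}$, with any base copula density. Then $\V_i$ is the only nonsingular v-transform that occurs in position $i$ if and only if there is no nonempty open interval on which $K_i$ is almost everywhere constant.
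\end{enumerate}
\end{theorem}

Part 1 is an instance of the factorization criterion for sufficiency. We record it because it frees \eqref{dens} from all regularity assumptions. The new statement is part 2.

\begin{remark}
Nonsingularity cannot be omitted. If $\Psi$ is purely singular, then almost all points of the left branch have their dual points in a null set. The map \eqref{vt} is then injective on a set of full measure, and it can be used to represent every copula density.
\end{remark}

\subsection{Sharp stability for Gaussian copulas}

\begin{definition}[Proxy pair]
A proxy pair $(f,G)$ consists of a probability density $f$ on $\R$ and a Borel function $G:\R\to\R$ such that $G(X)\sim N(0,1)$ when $X\sim f$.
\end{definition}

Up to null sets, these are the functions $G=\Phi^{-1}\circ\V\circ F$ with $\V$ uniformity-preserving. Let $\phi_P$ be the $N(\bm0,P)$ density and $c_P(\bm z)=\phi_P(\bm z)/\prod_i\phi(z_i)$. Adding margins to \eqref{dens} gives the density
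\begin{equation}\label{full}
p(\bm x)=c_P\big(G_1(x_1),\dots,G_d(x_d)\big)\prod_{i=1}^d f_i(x_i).
\end{equation}
We write $H(p,\tilde p)=\|\sqrt p-\sqrt{\tilde p}\|_2$ for the Hellinger distance.

\begin{theorem}\label{stable}
Let $p$ and $\tilde p$ have the form \eqref{full}, with arbitrary proxy pairs and correlation matrices $P,\tilde P\succeq\varepsilon I$, where $\varepsilon>0$. Suppose that every row of $P$ has an off-diagonal entry of modulus at least $\varepsilon$. Define
\[
\mathcal D^2=\min_S\Big\{\|P-S\tilde PS\|^2+\sum_{i=1}^dH^2(f_i,\tilde f_i)+\sum_{i=1}^d\int\min\big\{(G_i-S_{ii}\tilde G_i)^2,1\big\}f_i\Big\},
\]
where $S$ ranges over diagonal matrices with diagonal entries $\pm1$. Then
\[
C^{-1}\mathcal D\le H(p,\tilde p)\le C\,\mathcal D
\]
for a constant $C$ that depends only on $d$ and $\varepsilon$.
\end{theorem}

Some condition on the rows is needed, since $p$ carries no information about $G_i$ when component $i$ is independent of the others. The signs reflect the symmetry between $\V_i$ and $1-\V_i$. They disappear within the class \eqref{vt}, where we obtain the following bound for all generators.

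\begin{corollary}\label{cor}
In Theorem~\ref{stable}, let the margins be uniform and let $\V_i,\tilde\V_i$ be v-transforms with fulcra $\delta_i,\tilde\delta_i\ge\varepsilon$. Then
\[
\|P-\tilde P\|+\sum_i\big(\|\V_i-\tilde\V_i\|_2+|\delta_i-\tilde\delta_i|^{3/2}\big)\le C\,H(p,\tilde p).
\]
\end{corollary}

\section{VT-ARMA models}\label{s4}

We now take the v-transforms $\V_{\delta,\kappa}$ with generator $\Psi(x)=x^\kappa$. This is the family selected in McNeil's application, and $\kappa=1$ is the linear case. The margin is $F_\gamma$, with density $f_\gamma$, and $\theta$ is the vector of ARMA coefficients. We parameterize by the change point $\mu$, so that $\delta=F_\gamma(\mu)$, and put
\[
\lambda=(\gamma,\kappa,\theta),\qquad\vartheta=(\mu,\lambda),\qquad G_\vartheta=\Phi^{-1}\circ\V_{\delta,\kappa}\circ F_\gamma .
\]
The parameter space is a compact product $\Theta=\Theta_\mu\times\Theta_\gamma\times\Theta_\kappa\times\Theta_\theta$. Its first three factors are convex, $\Theta_\kappa\subset(0,\infty)$, and the true value $\vartheta_0$ is an interior point. Either of $\gamma$ and $\kappa$ may be known, in which case it is removed from $\lambda$. We assume the following.

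\begin{description}
\item[(A1)] Every $\theta\in\Theta_\theta$ gives a causal, invertible process that is not white noise. At $\theta_0$ the two ARMA polynomials are coprime, and at least one has its full nominal degree.
\item[(A2)] $F_\gamma(x)$ is smooth in $(x,\gamma)$, $f_\gamma>0$ on $\R$, and $H(f_\gamma,f_{\gamma_0})\ge c|\gamma-\gamma_0|$ for some $c>0$. The functions $\ln f_\gamma$, $\ln F_\gamma$, $\ln(1-F_\gamma)$ and their $\gamma$-derivatives up to order three are bounded in modulus by a locally bounded function $M\ge1$ with $\sup_\gamma\int\exp(M^c)f_\gamma<\infty$.
\end{description}

Student t margins with unknown location, scale and degrees of freedom satisfy (A2) with $M(x)=C\ln^3(2+|x|)$, so no moments of $X_t$ are required. Normal and logistic margins satisfy it with polynomial $M$. Data from the copula process itself are covered by applying a fixed logistic quantile function.

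Theorem~\ref{stable} shows that the change point is much more sharply identified than the other parameters.

\begin{proposition}\label{sep}
Under (A1) and (A2) there are $d\ge2$ and $c>0$ such that the density $p_\vartheta$ of $(X_1,\dots,X_d)$ satisfies, for all $\vartheta\in\Theta$,
\[
H^2(p_\vartheta,p_{\vartheta_0})\ge c\,\mathcal R(\vartheta),\qquad
\mathcal R(\vartheta)=|\lambda-\lambda_0|^2+\frac{|\mu-\mu_0|}{\ln(2+|\mu-\mu_0|^{-1})}.
\]
\end{proposition}

\section{Statistical inference}\label{s5}

\subsection{Limit law of the maximum likelihood estimator}

With $z_t(\vartheta)=G_\vartheta(X_t)$ and $A_\theta=P_\theta^{-1}-I$, the exact log-likelihood is
\[
\ell(\vartheta)=\sum_{t=1}^n\ln f_\gamma(X_t)-\tfrac12\ln\det P_\theta-\tfrac12\bm z(\vartheta)'A_\theta\bm z(\vartheta),
\]
and we set $\ell=-\infty$ when $\mu$ equals an observation. Let $s_\theta$ be the spectral density of $(Z_t)$, normalized to have average one. Define
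\[
a=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\rd y}{s_{\theta_0}(y)}-1>0,\qquad J=\ln\frac{\kappa_0(1-\delta_0)}{\delta_0},
\]
\[
\nu=\frac{2\ln n}{a(\pi^2+J^2)},\qquad r_n=\frac{nf_{\gamma_0}(\mu_0)}{\nu},\qquad b_n=\ln\nu-\tfrac12\ln(4\pi\ln\nu).
\]
Let $B$ be a two-sided standard Brownian motion, and put
\[
Y(h)=B(h)-\tfrac12|h|,\qquad \Pi(h)=\frac{e^{Y(h)}}{\int_\R e^{Y}},\qquad \bar h=\int_\R h\,\Pi(h)\,\rd h .
\]
Finally, let $\hat h$ have conditional density $\Pi$ given $B$.

\begin{theorem}\label{mle}
Assume (A1) and (A2), and let $(\hat\mu,\hat\lambda)$ be any measurable global maximizer of $\ell$ on $\Theta$.
\begin{enumerate}
\item The limit $\mathcal I=\lim n^{-1}\var(\partial_\lambda\ell(\vartheta_0))$ exists and is positive definite, and
\[
\big(\sqrt n(\hat\lambda-\lambda_0),\;r_n(\hat\mu-\mu_0)\big)\Rightarrow(\bm N,\hat h),
\]
where $\bm N\sim N(\bm0,\mathcal I^{-1})$ is independent of $\hat h$. Moreover, $n\min_t|X_t-\hat\mu|\to0$ in probability.
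\item With $\Gamma$ a standard Gumbel variable independent of $B$,
\[
\max_{\vartheta}\ell(\vartheta)-\max_\lambda\ell(\mu_0,\lambda)-b_n\Rightarrow\Gamma+\ln\int_\R e^{Y}.
\]
\item The posterior mean $\bar\mu$ under the uniform prior on $\Theta$ satisfies $r_n(\bar\mu-\mu_0)\Rightarrow\bar h$, and $\E\hat h^2=2\,\E\bar h^2=32\zeta(3)$.
\item For fixed $h$, the sample laws at $\vartheta_0$ and $(\mu_0+h/r_n,\lambda_0)$ are mutually contiguous. For $h\ne0$, no estimator of $\mu$ has error $o_P(1/r_n)$ under both.
\end{enumerate}
\end{theorem}

The value $\E\bar h^2=16\zeta(3)$ is due to Rubin and Song (1995). Part 1 shows that ignorance of the change point costs nothing asymptotically in the estimation of $\lambda$. By the delta method, the fulcrum is estimated at rate $n/\ln n$ when the margin is known. When the margin is estimated and $\partial_\gamma F_{\gamma_0}(\mu_0)\ne0$, its estimator is asymptotically normal at rate $\sqrt n$. Since $b_n\to\infty$, part 2 implies that profile likelihood sets for $\mu$ with a chi-squared threshold have coverage tending to zero.

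\subsection{Example}

For an ARMA(1,1) process with coefficients $\alpha$ and $\beta$,
\[
1+a=\Big(1+\frac{(\alpha+\beta)^2}{1-\alpha^2}\Big)\Big(1+\frac{(\alpha+\beta)^2}{1-\beta^2}\Big).
\]
For $n=1043$ Bitcoin returns, Table 1 of McNeil (2021) reports $\alpha=0.965$, $\beta=-0.847$, $\kappa=0.920$ and $\delta=0.463$, the last with standard error $0.001$. These values give $a\approx0.26$. With the margin treated as known, the limiting standard deviation of the estimated fulcrum is $\sqrt{32\zeta(3)}\,\nu/n\approx0.03$. The comparison is only indicative, because that fit used ranks and $\nu$ is only about $5.4$. It does suggest that the reported error reflects the width of one spike.

\section{Conclusion}\label{s6}

The density formula \eqref{dens} determines a nonsingular v-transform unless the base copula is flat on an interval in the sense of Theorem~\ref{unique}. For Gaussian base copulas, the passage from the ingredients to the density is bi-Lipschitz over all measurable uniformity-preserving maps. This is strong enough to localize the global MLE and so to find its limit law.

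Theorem~\ref{mle} does not cover non-smooth margins such as the Laplace and double-Weibull laws, rank-based estimation, or McNeil's three-parameter family, whose branches can have infinite slope at the fulcrum. Sharp stability for non-Gaussian base copulas also remains open.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}

Positive constants $c,C$ may change from line to line.

\subsection{Proof of Lemma~\ref{basic}}

We have $\operatorname{cov}(\bm\eta,\bm Z)=I-P$, which has zero diagonal, and $\var(\bm\eta)=A+P-I$. This gives part 1. For part 2, scaling and translation reduce the claim to $h=1$. The function $\ln|(x-1)/x|$ is $-\pi$ times the Hilbert transform of $I_{(0,1)}$, so its squared norm is $\pi^2$. Its integral over $(0,1)$ vanishes, so it is orthogonal to $JI_{(0,1)}$.\qed

\subsection{Proof of Theorem~\ref{unique}}

Under Lebesgue measure on the cube, $\bm V$ is uniform and the conditional law of $\bm U$ is $\bigotimes_iQ_i(V_i)$. The measure with density \eqref{dens} therefore disintegrates as $\int\bigotimes_iQ_i(v_i)\,c_{\bm V}(\bm v)\rd\bm v$. Part 1 follows from uniqueness of conditional laws.

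For part 2, let $T$ be the dual-point map of $\V_i$. It equals $1-(1-\delta)\Psi(u/\delta)$ on $[0,\delta]$, and the inverse of this function on $[\delta,1]$. It is a decreasing involution that preserves null sets, and $\V_i(u)=|T(u)-u|$.

Suppose that a second representation uses a nonsingular $\tilde\V_i\ne\V_i$, with dual-point map $\tilde T$. By the first representation, the conditional law of $(V_j)_{j\ne i}$ given $U_i=u$ is $k(u)=K_i(\V_i(u))$. By the second, $k$ is almost everywhere a function of $\tilde\V_i$. Put $\varphi=T\circ\tilde T$. Then, for almost every $u$, we have $k(\varphi^m(u))=k(u)$ for all $m\ge1$.

The map $\varphi$ is an increasing homeomorphism other than the identity. On a component of $\{u:\varphi(u)\ne u\}$, all its orbits converge strictly monotonically to the same endpoint. Since $k$ has a one-sided limit there, it is almost everywhere constant on the component. The branches of $\V_i$ are absolutely continuous, so $K_i$ is almost everywhere constant on an interval.

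Conversely, let $K_i$ be almost everywhere constant on an open interval $O\subset(0,1)$. Then $c_{\bm V}$ has a version that does not depend on $v_i$ for $v_i\in O$. Replace $\Psi$ by $\Psi\circ\varsigma$, where $\varsigma\ne\mathrm{id}$ is an increasing diffeomorphism equal to the identity outside $\{x:\V_i(\delta x)\in O\}$. The new v-transform is nonsingular. It differs from $\V_i$ only at points where both take values in $O$, so \eqref{dens} is unchanged.\qed

\subsection{Proof of Theorem~\ref{stable} and Corollary~\ref{cor}}

\emph{Upper bound.} The density $\tilde p$ is unchanged if $\tilde G_i$ and $\tilde P$ are replaced by $S_{ii}\tilde G_i$ and $S\tilde PS$, so we may take $S=I$. Change the proxy pairs one at a time. Given $X_i=x$, the other proxies are Gaussian, with mean linear in $G_i(x)$ and a fixed covariance matrix. By the formula for the affinity of two such laws, changing pair $i$ costs a squared Hellinger distance of exactly
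\[
H^2(f_i,\tilde f_i)+2\int\sqrt{f_i\tilde f_i}\,\Big(1-\exp\big\{-\tfrac18((P^{-1})_{ii}-1)(G_i-\tilde G_i)^2\big\}\Big).
\]
Now use $\sqrt{f\tilde f}\le\frac32f+\frac12(\sqrt f-\sqrt{\tilde f})^2$. The final change of matrix costs $H(\phi_P,\phi_{\tilde P})\le C\|P-\tilde P\|$, and the triangle inequality completes the bound.

\emph{Lower bound for $d=2$: the bulk.} Put $h=H(p,\tilde p)$. Since $\mathcal D$ is bounded, we may assume that $h$ is small. Marginalization gives $H(f_i,\tilde f_i)\le h$. Let $\rho=P_{12}$, $\sigma=\sqrt{1-\rho^2}$ and $r=\rho/(1+\sigma)$. Mehler's formula, with parameter $r$ and arguments divided by $\sqrt\sigma$, reads
\[
\sqrt{c_P(z,z')}=\sqrt{1-r^2}\sum_{k\ge0}r^k\psi_k(z)\psi_k(z'),\qquad
\psi_k(z)=\frac{\mathrm{He}_k(z/\sqrt\sigma)}{\sigma^{1/4}\sqrt{k!}}\,e^{-(1/\sigma-1)z^2/4}.
\]
The $\psi_k$ are orthonormal under $N(0,1)$. Hence the integral operator $\mathcal K$ on $L^2(\R)$ with kernel $\sqrt p$ has singular values $\sqrt{1-r^2}\,|r|^k$ and singular vectors $e_{ik}=\sqrt{f_i}\,\psi_k(G_i)$, $i=1,2$. The same holds with tildes, and $\|\mathcal K-\tilde{\mathcal K}\|\le h$.

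Corresponding singular values differ by at most $h$. Taking the ratio of the first two gives $\big||r|-|\tilde r|\big|\le Ch$. For $k=0,1$, the eigenvalue $(1-r^2)r^{2k}$ of $\mathcal K\mathcal K^*$ is simple and lies at distance at least $c$ from the rest of the spectrum. Also $\|(\mathcal K\mathcal K^*-(1-r^2)r^{2k})\tilde e_{1k}\|\le4h$. Thus $\tilde e_{1k}$ is within $Ch$ of $\pm e_{1k}$, and likewise for $i=2$. For $k=0$ the sign is positive, because both functions are nonnegative. For $k=1$ we make it positive by changing the signs of $\tilde G_i$ and $\tilde\rho$ if necessary. Since $\langle e_{11},\mathcal Ke_{21}\rangle=r\sqrt{1-r^2}$, we then have $|\rho-\tilde\rho|\le Ch$.

For $k=0,1$ the functions $\psi_k$ are bounded and $\|\psi_k-\tilde\psi_k\|_\infty\le Ch$. It follows that $\int(\psi_k(G_i)-\psi_k(\tilde G_i))^2f_i\le Ch^2$. We have $z=\sqrt\sigma\,\psi_1(z)/\psi_0(z)$, and $\psi_0$ is bounded below on $[-R,R]$. Therefore
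\[
\min\{|z-z'|,1\}\le C_R\sum_{k=0}^1|\psi_k(z)-\psi_k(z')|\qquad(|z|\le R,\ z'\in\R).
\]
Write $\Delta_i=\min\{|G_i-\tilde G_i|,1\}$, and let $\|\cdot\|_i$ be the norm of $L^2(f_i)$. We have shown that
\begin{equation}\label{bulk}
\|\Delta_iI_{\{|G_i|\le R\}}\|_i\le C_Rh .
\end{equation}

\emph{The tails.} Let $p_x(y)=c_P(G_1(x),G_2(y))f_2(y)$, define $\tilde p_x$ similarly, and put $e(x)=H(p_x,\tilde p_x)$. Then $\|e\|_1\le h+H(f_1,\tilde f_1)\le2h$. Under $p_x$ the proxy $G_2$ is normal with mean $\rho G_1(x)$. Under $\tilde p_x$ the proxy $\tilde G_2$ is normal with mean $\tilde\rho\tilde G_1(x)$. Hence
\[
\int\tanh(G_2-\rho G_1(x))\,p_x=0,\qquad
\Big|\int\tanh(\tilde G_2-\rho G_1(x))\,\tilde p_x\Big|\ge c\min\{|\tilde\rho\tilde G_1(x)-\rho G_1(x)|,1\}.
\]
The two integrals differ by at most $2e(x)+2\int\Delta_2p_x$. As $|\tilde\rho|\ge\varepsilon/2$, the Cauchy--Schwarz inequality gives
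\[
\Delta_1(x)\le C\big(e(x)+h|G_1(x)|+m(G_1(x))\|\Delta_2\|_2\big),
\]
where
\[
m(z)^2=\int c_P(z,y)^2\phi(y)\rd y=(1-\rho^4)^{-1/2}\exp\Big(\frac{\rho^2z^2}{1+\rho^2}\Big).
\]
Since $\rho^2/(1+\rho^2)\le\frac12-c$, the integral $\int_{|z|>R}m^2\phi$ tends to zero as $R\to\infty$, uniformly in $\rho$. Fix $R$ large and combine this with \eqref{bulk}. We obtain $\|\Delta_1\|_1\le Ch+\frac12\|\Delta_2\|_2$, and the same inequality with the indices exchanged. Both norms are therefore at most $Ch$.

\emph{General $d$.} For each $i$, apply the bivariate result to a margin $(i,j)$ with $|P_{ij}|\ge\varepsilon$. After changes of sign, $\|\Delta_i\|_i\le Ch$ for all $i$. The identity $\int\sin G_i\sin G_j\,p=e^{-1}\sinh P_{ij}$, and its analogue for $\tilde p$, then give $|P_{ij}-\tilde P_{ij}|\le Ch$ for all $i\ne j$.

\emph{The corollary.} We have $|\Phi(z)-\Phi(z')|\le\min\{|z-z'|,1\}$, and difference quotients on a branch of a v-transform have modulus at least one. Thus $\V_i+\tilde\V_i-1$ decreases at rate at least two on $[0,\varepsilon]$, and its squared norm is at least $\varepsilon^3/3$. This excludes $S\ne I$ when $h$ is small. The same argument, applied to $\V_i-\tilde\V_i$ between the fulcra, gives $\int(\V_i-\tilde\V_i)^2\ge|\delta_i-\tilde\delta_i|^3/3$.\qed

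\subsection{Auxiliary facts for VT-ARMA models}

\emph{(F1) The proxy.} Let $\chi(y)=\Phi^{-1}(e^y/(1+e^y))$, so that $\chi'=\Phi(\chi)\Phi(-\chi)/\phi(\chi)>0$. The expansion of Mills' ratio shows that the first three derivatives of $\chi$ are bounded and that
\begin{equation}\label{chi}
\chi'(y)=(2|y|)^{-1/2}\big(1+O(\ln|y|/|y|)\big),\qquad|y|\to\infty .
\end{equation}
For $\pm(x-\mu)>0$ define $g_\pm$ by
\begin{equation}\label{struct}
G_\vartheta(x)=\chi\Big(\ln\frac{|x-\mu|}{\sqrt{1+(x-\mu)^2}}+g_\pm(x,\vartheta)\Big).
\end{equation}
Then $g_\pm$ is smooth up to $x=\mu$, and its $\vartheta$-derivatives of orders zero to three are $O(M^3)$.

To see this for $x\le\mu$, put $v=\Phi(G_\vartheta(x))$, so that $1-v=F_\gamma+(1-\delta)(F_\gamma/\delta)^\kappa$. The function $\ln(e^s+e^t)$ has bounded derivatives of each positive order, so (A2) gives the required bounds for $\ln(1-v)$, and hence for $v$. If $x\le\mu-1$ then $v\ge c$, which gives the bounds for $\ln v$. If $\mu-1\le x\le\mu$ then $v/(\mu-x)$ is smooth and positive, because $v$ vanishes at $x=\mu$ and $\partial_xv<0$. The other branch is treated in the same way.

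Comparing the two slopes at the fulcrum gives $g_-(\mu_0,\vartheta_0)-g_+(\mu_0,\vartheta_0)=J$. The chain rule gives
\begin{equation}\label{der}
|\partial_\lambda^j\partial_\mu^kG_\vartheta(x)|\le CM(x)^C(1+|x-\mu|^{-1})^k,\qquad1\le j+k\le3 .
\end{equation}

\emph{(F2) The matrices.} By (A1), $cI\preceq P_\theta\preceq CI$. The $(s,t)$ entries of $P_\theta$ and of its first three derivatives are $O(e^{-c|s-t|})$. Conjugation by $\operatorname{diag}(e^{\pm c't})$ changes $P_\theta$ by $O(c')$ in norm, so for small $c'$ the conjugated inverse is bounded. Thus $A_\theta$ and its derivatives have the same kind of decay, uniformly in $n$ and $\theta$.

By compactness, there is a $k$ with $\max_{1\le j\le k}|\rho_\theta(j)|\ge c$ for all $\theta$, where $\rho_\theta$ is the autocorrelation function. Since $(P_\theta^{-1})_{tt}$ is the reciprocal of the variance of $Z_t$ given the other variables, $(A_\theta)_{tt}\ge c$ for $n\ge2k$. In particular, $\ell$ is almost surely continuous as a map into $[-\infty,\infty)$, and its maximum is attained.

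We also need a locality property. Let $\bm y$ be column $t$ of the inverse correlation matrix of the window $[t-m,t+m]$, padded with zeros. For any larger index interval, including $\mathbb Z$, the vector $P\bm y-\bm e_t$ vanishes on the window and has norm $O(e^{-cm})$. Therefore
\begin{equation}\label{window}
\|P^{-1}\bm e_t-\bm y\|=O(e^{-cm}).
\end{equation}
On $\mathbb Z$, the diagonal entries of $P_{\theta_0}^{-1}$ equal $1+a$.

\emph{(F3) Decoupling.} Suppose that the covariance matrix of centred jointly Gaussian vectors $\bm Z_1,\dots,\bm Z_N$ is at most $\varrho$ times its block diagonal part. Then $\E\prod_j\varphi_j(\bm Z_j)\le\prod_j\|\varphi_j(\bm Z_j)\|_\varrho$ for nonnegative $\varphi_j$ (Chen et al., 2015, Theorem 1). By conditioning on $(Z_t)$ and Jensen's inequality, the same holds for functions of disjoint blocks of $(X_t)$. We may always take $\varrho=\sup s_\theta/\inf s_\theta\le C$. For two single observations we may take $\varrho=1+\rho^*$, where $\rho^*=\max_{j\ge1}|\rho_\theta(j)|<1$.

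\emph{(F4) Weak dependence.} We use three standard results. The maximal correlation between two jointly Gaussian vectors is their largest canonical correlation (Kolmogorov and Rozanov, 1960). A causal Gaussian ARMA process, and hence $(Z_t,W_t)$, is $\beta$-mixing at a geometric rate (Mokkadem, 1988). Finally, the central limit theorem holds for a stationary functional of such a process if it has all moments and is approximated in $L^2$, at a geometric rate, by functions of finite windows (Ibragimov and Linnik, 1971, Theorem 18.6.2).

\subsection{Proof of Proposition~\ref{sep}}

The coprimality and degree conditions imply that no other $\theta$ has the autocorrelations of $\theta_0$. They also imply that no nonzero direction annihilates all the derivatives $\partial_\theta\rho_{\theta_0}(j)$. By compactness we can enlarge $k$ in (F2) so that $\max_{j\le k}|\rho_\theta(j)-\rho_{\theta_0}(j)|\ge c|\theta-\theta_0|$. Apply Theorem~\ref{stable} with $d=2k$ and $p=p_{\vartheta_0}$.

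The function $G_\vartheta+G_{\vartheta_0}$ is strictly decreasing to the left of $\Theta_\mu$. By continuity and compactness, every $S\ne I$ therefore gives a value at least $c$ in the definition of $\mathcal D^2$. Since $\mathcal R$ is bounded, it suffices to consider $S=I$. The first two terms of $\mathcal D^2$ control $\theta$ and $\gamma$. It remains to use
\[
\iota^2=\int\min\{(G_\vartheta-G_{\vartheta_0})^2,1\}f_{\gamma_0}.
\]

Let $\Delta=|\mu-\mu_0|$. On bounded sets, the argument of $\chi$ in \eqref{struct} is $\ln|x-\mu|+O(1)$. Take a small fixed $c_0$ and suppose that $c_0\Delta/2\le|x-\mu_0|\le c_0\Delta$. The arguments for $\vartheta$ and $\vartheta_0$ then differ by at least one, and both equal $\ln\Delta+O(1)$. By \eqref{chi}, $\iota^2\ge c\Delta/\ln(2+1/\Delta)$.

Finally, on a fixed compact interval to the left of $\Theta_\mu$, the function $\Phi(G_\vartheta)$ has $\kappa$-derivative at least $c$ and is Lipschitz in $(\mu,\gamma)$. Hence $|\kappa-\kappa_0|\le C(\iota+\Delta+|\gamma-\gamma_0|)$.\qed

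\subsection{Proof of Theorem~\ref{mle}}

Write $L=\ln n$ and $\ell_0=\ell(\vartheta_0)$. Probabilities refer to $\vartheta_0$ unless indicated, and ``w.h.p.'' means with probability tending to one.

\paragraph{Step 1: localization.}
Split the sample into blocks of the length $d$ in Proposition~\ref{sep}. Let $\mathcal T$ be the sum over the blocks of $\ln(p_\vartheta/p_{\vartheta_0})$. Applying (F3) to $e^{\pm\mathcal T/(2\varrho)}$ bounds both $\P(\mathcal T\ge0)$ and $\P_\vartheta(\mathcal T<0)$ by
\[
\big(1-H^2(p_\vartheta,p_{\vartheta_0})/2\big)^{\lfloor n/d\rfloor/\varrho}\le e^{-c_1n\mathcal R(\vartheta)}.
\]
A change of measure and Markov's inequality give, for every real $y$,
\begin{equation}\label{dev}
\P(\ell(\vartheta)-\ell_0\ge-y)\le\min\big\{e^y,\ (1+e^y)e^{-c_1n\mathcal R(\vartheta)}\big\}.
\end{equation}
For $y=c_1n\mathcal R(\vartheta)/2-L^2$ this is at most $2e^{-L^2/2}$. Take a product net of $\Theta$ with mesh $n^{-8}$ and polynomial size. W.h.p.\ every net point satisfies $\ell(\vartheta')-\ell_0\le L^2-c_1n\mathcal R(\vartheta')/2$.

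Three further statements hold w.h.p. First, $\max_tM(X_t)\le L^C$. Second, no observation is within $n^{-10}$ of one of the $O(n^8)$ net values of $\mu$. Third, the observations within distance one of $\Theta_\mu$ are more than $3n^{-5}$ apart. For the third, the bivariate copula densities are bounded in $L^2$, so each pair fails with probability $O(n^{-5/2})$.

Given $\vartheta$, let $\vartheta'$ be a nearest net point. Then $\|\bm z(\vartheta')\|_\infty\le L^C$. At most one index has $|X_t-\mu|\le n^{-5}$. For all other indices, \eqref{der} gives $|z_t(\vartheta)-z_t(\vartheta')|\le L^Cn^{-3}$. By (F2), the terms of $\ell(\vartheta)$ that involve the exceptional $z_t$ sum to at most $L^C|z_t|-cz_t^2$. The corresponding terms of $\ell(\vartheta')$ are $O(L^C)$, and the remaining terms differ by $o(1)$ in total. Hence, w.h.p.,
\[
\ell(\vartheta)-\ell_0\le L^C-c\,n\mathcal R(\vartheta)-c\|\bm z(\vartheta)\|_\infty^2\qquad\text{for all }\vartheta\in\Theta .
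\]
Fix a sufficiently large $K\ge2$, put $\epsilon=L^K/n$, and define the product set
\[
\mathcal N=\big\{\mu:|\mu-\mu_0|\le\epsilon,\ \|\bm z(\mu,\lambda_0)\|_\infty\le L^K\big\}\times\big\{\lambda:|\lambda-\lambda_0|\le L^K/\sqrt n\big\}.
\]
By \eqref{der}, varying $\lambda$ in the second factor changes each $z_t$ by $o(1)$. So w.h.p.
\begin{equation}\label{outside}
\ell-\ell_0\le-L^2\quad\text{outside }\mathcal N .
\end{equation}
Remainders below are uniform on $\mathcal N$.

\paragraph{Step 2: separating the change point.}
Put $w=L^{6K}/n$. Call $t$ \emph{near} if $|X_t-\mu_0|\le w$, and \emph{far} otherwise. There are $O_P(L^{6K})$ near indices. Let $\bar M(x)=CM(x)^C(1+|x-\mu_0|^{-1})$. When $|x-\mu_0|\ge2\epsilon$, \eqref{der} bounds $\partial_\mu G$ and $\partial_\mu\partial_\lambda G$ by $\bar M$, and $\partial_\mu^2G$ by $\bar M^2$. For small $y$,
\[
\E[\bar M(X_t);|X_t-\mu_0|>y]\le C\ln(1/y),\qquad\E[\bar M(X_t)^2;|X_t-\mu_0|>y]\le C/y .
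\]
Replacing $\mu_0$ by $\mu$ therefore changes $\bm z$ and $\partial_\lambda\bm z$ by $O_P(L^C)$ in $\ell^1$ norm. Their entries are $O_P(L^C)$, so by (F2) it also changes $\partial_\lambda\ell$ by $O_P(L^C)$. Integrating from $\lambda_0$ to $\lambda$ gives
\begin{equation}\label{split}
\ell(\mu,\lambda)=\ell(\mu_0,\lambda)+\Lambda(\mu)+o_P(1),\qquad\Lambda(\mu)=\ell(\mu,\lambda_0)-\ell_0 .
\end{equation}

The function $\Lambda$ is given by \eqref{quad}, with $\bm D=\bm z(\mu,\lambda_0)-\bm Z$. The far part of $\bm D$ has squared norm $O_P(n\epsilon^2/w)=O_P(L^{-4K})$. Treating separately the $O_P(L^K)$ observations within $2\epsilon$ of $\mu_0$ gives $\|\bm D\|^2=O_P(L^{3K})$. So the far indices contribute $O_P(L^{-K/2})$ to $\bm D'A\bm D$.

For the linear term, let $\dot G(x)=\partial_\mu G_{\vartheta_0}(x)I_{\{|x-\mu_0|>w\}}$. Taylor's formula and Lemma~\ref{basic} give
\[
\sum_{t\text{ far}}D_t\eta_t=(\mu-\mu_0)\sum_t\dot G(X_t)\eta_t+O_P(n\epsilon^2/w).
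\]
The summands on the right have mean zero and variance $O(1/w)$. The covariance matrix of $(Z_t,\eta_t)$ is diagonal and bounded below, and the cross-covariances are $O(e^{-c|s-t|})$. Integrating out the randomizers and using the maximal correlation result in (F4), we find that the summands have covariances $O(e^{-c|s-t|}/w)$. The sum is thus $O_P(\sqrt{n/w})$, and $\epsilon\sqrt{n/w}=L^{-2K}$. We conclude that
\begin{equation}\label{near}
\Lambda(\mu)=-\sum_{t\text{ near}}D_t\eta_t-\tfrac12\sum_{s,t\text{ near}}A_{st}D_sD_t+o_P(1).
\end{equation}

\paragraph{Step 3: the regular parameters.}
Consider the first two $\lambda$-derivatives of $\ell$ at $\vartheta_0$. Up to constants, they are sums of functions of $X_t$ and of bilinear forms in such functions. The functions have all moments, and the matrices decay exponentially off the diagonal. By \eqref{window} and $\partial A=-P^{-1}(\partial P)P^{-1}$, replacing the matrices by their counterparts on $\mathbb Z$ costs $O(1)$ in $L^2$. After centring, each derivative is then a partial sum of a stationary functional of the type in (F4).

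The first three derivatives of $\ell(\mu_0,\lambda)$ have all moments under $\P_{(\mu_0,\lambda)}$, uniformly in $\lambda$. We may therefore differentiate the integral of the likelihood twice. Thus the score has mean zero, and its variance is minus the expected Hessian. It follows that $\mathcal I$ exists, that $\Xi_n=n^{-1/2}\partial_\lambda\ell(\vartheta_0)\Rightarrow N(\bm0,\mathcal I)$, and that $\mathcal I_n=-n^{-1}\partial^2_\lambda\ell(\vartheta_0)\to\mathcal I$ in probability. Third derivatives are $O_P(nL^C)$, so
\begin{equation}\label{lan}
\ell(\mu_0,\lambda_0+\bm u/\sqrt n)-\ell_0=\bm u'\Xi_n-\tfrac12\bm u'\mathcal I_n\bm u+o_P(1),\qquad|\bm u|\le L^K .
\end{equation}
If $\mathcal I\bm u=\bm0$, the left side tends to zero in probability. For large fixed $|\bm u|$ this contradicts \eqref{dev} with $y=1$. Hence $\mathcal I$ is positive definite.

Because $\mathcal N$ is a product, \eqref{outside}, \eqref{split} and \eqref{lan} imply that $\sqrt n(\hat\lambda-\lambda_0)=\mathcal I^{-1}\Xi_n+o_P(1)$. They also imply that $\hat\mu$ maximizes $\Lambda$ up to $o_P(1)$, and that the difference of maxima in part 2 equals $\sup\Lambda+o_P(1)$.

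\paragraph{Step 4: Poisson approximation.}
Let $m=\lceil L^2\rceil$ and $N=\lceil L^{6K+3}\rceil$. Cover all but a fraction $O(m/N)$ of the indices by blocks of length $N$, at distance at least $3m$ from each other and from the ends of the sample. The expected number of near indices outside the blocks is $O(nwm/N)=o(1)$. By (F3), the expected number of near pairs that share a block is
\begin{equation}\label{pairs}
O\big(nNw^{2/(1+\rho^*)}\big)=o(1).
\end{equation}

Let $\xi_t$ be the variable $-\eta_t$ computed from the window $[t-m,t+m]$ and standardized to unit variance. By Lemma~\ref{basic} it is standard normal and independent of $X_t$. By \eqref{window}, for $t$ in a block, both $\|\eta_t+\sqrt a\,\xi_t\|_2$ and $|A_{tt}-a|$ are $O(e^{-cm})$. W.h.p.\ the near indices are at least $3m$ apart, so \eqref{near} becomes
\begin{equation}\label{marks}
\Lambda(\mu)=\sum_{t\text{ near}}\big(\sqrt a\,D_t\xi_t-\tfrac12aD_t^2\big)+o_P(1).
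\end{equation}

Widen each block by $m$ on both sides. By $\beta$-mixing, the joint law of the widened blocks is within $O(ne^{-cm})$ of the product law in total variation, so we may treat them as independent. A point process with $N_0$ points is within $C(\E N_0(N_0-1)+(\E N_0)^2)$ in total variation of the Poisson process with the same mean measure. This follows by comparing the two laws on configurations with at most one point. Apply it in each block and use \eqref{pairs}. Replacing $f_{\gamma_0}$ by its value at $\mu_0$ costs a further $O(nw^2)$. With $x_t=r_n(X_t-\mu_0)$ and $R=r_nw$, the near points $(x_t,\xi_t)$ are therefore within $o(1)$ in total variation of a Poisson process on $[-R,R]\times\R$ with intensity $\nu\,\rd x\,\phi(\xi)\rd\xi$.

This configuration is asymptotically independent of $\Xi_n$. Indeed, up to $o_P(1)$, $\Xi_n$ is $n^{-1/2}$ times a sum of centred functions of the widened blocks. Their eighth moments are $O(L^C)$, so the largest is $o_P(n^{1/4})$. In each of the $O_P(L^{6K})$ blocks that contain a near index, replace the summand by an independent draw from its conditional law given that the block contains none. The new sum is independent of the configuration, and $\Xi_n$ has changed by $o_P(1)$.

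From now on we take the configuration to be exactly Poisson. We regard $\Lambda$ as a function of $h=r_n(\mu-\mu_0)$, with $|h|\le T_n=r_n\epsilon$. Note that $T_n\to\infty$ and $T_n^2/R\to0$.

\paragraph{Step 5: the Brownian component.}
Let $\tau=L^{-24K}$. W.h.p.\ the $x_t$ and the origin are more than $3\tau$ apart, each interval $[j,j+1]$ contains at most $2\nu$ points, and $\max_t\xi_t^2/2\le7K\ln L$. Let $\omega_n$ agree with \eqref{omega} outside $(-\tau,\tau)$ and be linear on $[-\tau,\tau]$. Define
\[
k_h(x)=\frac{\omega_n(x-h)-\omega_n(x)}{\sqrt{\pi^2+J^2}}\,I_{\{|x|\le R\}},\qquad
Y_n(h)=\sum_t\Big(\frac{k_h(x_t)\xi_t}{\sqrt\nu}-\frac{k_h(x_t)^2}{2\nu}\Big).
\]
We have $|k_h|\le C\ln L$, and $|k_h(x)|\le C(1+|h|)/|x|$ for $|x|\ge2(1+|h|)$. Consequently $\sum_t|k_h(x_t)|\le C\nu(1+|h|)\ln L$.

If $|x_t-h|\ge\tau$, the argument of $\chi$ in \eqref{struct} is
\[
\omega(x_t-h)-\ln r_n+g_+(\mu_0,\vartheta_0)+O(w)=-L+O(\ln L).
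\]
The mean value theorem and \eqref{chi} give
\[
\sqrt a\,D_t=\big(1+O(\ln L/L)\big)\nu^{-1/2}k_h(x_t)+O(w).
\]
Substituting in \eqref{marks}, we obtain
\begin{equation}\label{decomp}
\Lambda(h)=Y_n(h)+S_n(h)+o_P(1)(1+|h|).
\end{equation}
Here $S_n(h)=\sqrt aD_t\xi_t-aD_t^2/2$ if $|h-x_t|<\tau$ for some, necessarily unique, $t$, and $S_n(h)=0$ otherwise.

Since $\|\omega_n-\omega\|_2^2=O(\tau)$ and $T_n^2/R\to0$, Lemma~\ref{basic} gives, uniformly for $|h|,|h'|\le T_n$,
\[
\|k_h-k_{h'}\|_2=|h-h'|^{1/2}+o(1),\qquad\|k_h-k_{h'}\|_2^2\le C(|h-h'|+\tau).
\]
Thus $\E Y_n(h)=-|h|/2+o(1)(1+|h|)$, and the covariances of $Y_n$ converge to those of $B$. As $\|k_h\|_\infty/\sqrt\nu\to0$, Lyapunov's condition holds, and the finite-dimensional laws converge to those of $Y$.

Put $\bar Y_n=Y_n-\E Y_n$. The exponential formula for Poisson sums gives
\[
\ln\E\exp\big\{s(\bar Y_n(h)-\bar Y_n(h'))\big\}\le Cs^2(|h-h'|+\tau),\qquad|s|\le\sqrt L/\ln L .
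\]
For $1\le T\le T_n$, consider the grid of mesh $T2^{-j}$ in $[-T,T]$. The largest absolute increment of $\bar Y_n$ between neighbouring grid points has expectation at most
\[
C\sqrt{(j+1)(T2^{-j}+\tau)}+C(j+1)\ln L/\sqrt L .
\]
The Lipschitz constant of $\bar Y_n$ has mean $O(L^C)$, so dyadic chaining may be stopped after $O(\ln L)$ levels. Summing from a large fixed level proves asymptotic equicontinuity. Summing from level zero gives $\E\sup_{|h|\le T}|\bar Y_n(h)|\le C\sqrt T$. Markov's inequality on dyadic ranges of $|h|$ now yields
\begin{equation}\label{tight}
Y_n\Rightarrow Y\ \text{locally uniformly},\qquad\sup_{|h|\le T_n}\big(Y_n(h)+|h|/4\big)=O_P(1).
\end{equation}

\paragraph{Step 6: the spikes.}
On $0<|h-x_t|<\tau$, the function $D_t$ is continuous and at most $C\ln L/\sqrt L$. It is $O(\ln L/\sqrt L)$ at the outer endpoints and tends to $-\infty$ as $h\to x_t$. The supremum of $S_n$ there is consequently $\frac12\min(\xi_t,0)^2+o(1)$. Up to $o(1)$ it is attained with $\sqrt a|D_t|\le|\xi_t|+1$, and hence within $\mathcal N$.

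Put $y_t=\frac12\min(\xi_t,0)^2-b_n$. We have $\nu\Phi(-\sqrt{2(b_n+y)})\to e^{-y}$, and the left side is at most $Ce^{-y}$ for $y\ge0$. So the points $(x_t,y_t)$ converge to a Poisson process with intensity $e^{-y}\rd x\,\rd y$. The limit is independent of $Y$. Indeed, for fixed $T$ and $y$, the points with $|x_t|\le T$ and $y_t>y$ are $O_P(1)$ in number, contribute $o_P(1)$ to $Y_n$ uniformly, and are independent of all other points.

With probability at least $1-Ce^{-T/10}$, every point with $|x_t|\ge T-1$ has $y_t\le|x_t|/10$. On this event, \eqref{decomp} and \eqref{tight} give $\sup_{|h|\ge T}\Lambda(h)-b_n\le O_P(1)-T/10$, where the $O_P(1)$ term does not depend on $T$. Off the spike intervals, $\Lambda-b_n\to-\infty$ uniformly in probability. On the spike interval at $x_t\in[-T,T]$, the supremum of $\Lambda-b_n$ is $y_t+Y_n(x_t)+o_P(1)$.

It follows that $(r_n(\hat\mu-\mu_0),\ \sup\Lambda-b_n)$ converges in law to the highest of the limiting points $(x_j,y_j+Y(x_j))$, which is almost surely unique. Given $Y$, these points are Poisson with intensity $e^{Y(x)}\rd x\;e^{-y}\rd y$. Because the intensity is a product, the highest point has location density $\Pi$ and height distributed as $\Gamma+\ln\int e^Y$. This is the continuous logit property familiar from random utility theory. W.h.p.\ $\hat\mu$ is within $\tau/r_n=o(1/n)$ of an observation. Together with Steps 3 and 4, this proves parts 1 and 2.

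\paragraph{Step 7: posterior mean and contiguity.}
By \eqref{outside}, the complement of $\mathcal N$ contributes $O(n^Ce^{-L^2})$ to the rescaled posterior integrals. By \eqref{split}, the integral over $\lambda$ cancels up to a factor $1+o_P(1)$. The spike intervals have total length $O_P(L^{6K}\tau)$. They contain all $|h|\le T_n$ excluded from $\mathcal N$, and $e^{S_n}\le L^{7K}$ on them. Their contribution is therefore $o_P(1)$. Now \eqref{decomp} and \eqref{tight} give $r_n(\bar\mu-\mu_0)\Rightarrow\bar h$.

The variance identity follows from the usual shift argument for Pitman estimators. By the Cameron--Martin formula, under the measure $e^{Y(h)}\rd\P$ the random density $\Pi$ has the law that $\Pi(\cdot-h)$ has under $\P$. Since $\Pi(h)=e^{Y(h)}\Pi(0)$, we obtain
\[
\E\big[(h-\bar h)^2\Pi(h)\big]=\E\big[\bar h^2\,\Pi(-h)\big].
\]
Integration over $h$ gives $\E\var(\hat h\mid B)=\E\bar h^2$. Hence $\E\hat h^2=2\E\bar h^2$, and part 3 follows from the value of Rubin and Song (1995).

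Finally, a fixed $h$ lies in no spike interval w.h.p. The likelihood ratio $e^{\Lambda(h)}$ therefore converges in law to $e^{Y(h)}$, which is positive with mean one. Le Cam's first lemma gives part 4.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bladt, M., and A. J. McNeil, 2022, Time series copula models using d-vines and v-transforms, \emph{Econometrics and Statistics} 24, 27--48.

Breiman, L., and J. H. Friedman, 1985, Estimating optimal transformations for multiple regression and correlation, \emph{Journal of the American Statistical Association} 80, 580--598.

Chen, W.-K., N. Dafnis, and G. Paouris, 2015, Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, \emph{Advances in Mathematics} 280, 643--689.

Dachian, S., 2006, Estimation of the location of a 0-type or $\infty$-type singularity by Poisson observations, arXiv:math/0611043.

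Dias, A., J. Han, and A. J. McNeil, 2026, GARCH copulas, v-transforms and D-vines for stochastic volatility, arXiv:2408.07025.

Hofert, M., and Z. Pang, 2026, W-transforms: Uniformity-preserving transformations and induced dependence structures, arXiv:2509.26280.

Ibragimov, I. A., and R. Z. Has'minskii, 1981, \emph{Statistical Estimation: Asymptotic Theory} (Springer).

Ibragimov, I. A., and Yu. V. Linnik, 1971, \emph{Independent and Stationary Sequences of Random Variables} (Wolters-Noordhoff).

Kolmogorov, A. N., and Yu. A. Rozanov, 1960, On strong mixing conditions for stationary Gaussian processes, \emph{Theory of Probability and Its Applications} 5, 204--208.

Lancaster, H. O., 1958, The structure of bivariate distributions, \emph{Annals of Mathematical Statistics} 29, 719--736.

Le Cam, L., 1973, Convergence of estimates under dimensionality restrictions, \emph{Annals of Statistics} 1, 38--53.

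McNeil, A. J., 2021, Modelling volatile time series with v-transforms and copulas, \emph{Risks} 9, 14; arXiv:2002.10135.

McNeil, A. J., and J. G. Ne\v{s}lehov\'a, 2026, Stochastic inversion of multivariate uniform-distribution-preserving transformations, arXiv:2607.07174.

McNeil, A. J., J. G. Ne\v{s}lehov\'a, and A. D. Smith, 2026, Measures and models of non-monotonic dependence, arXiv:2512.10828.

Mokkadem, A., 1988, Mixing properties of ARMA processes, \emph{Stochastic Processes and their Applications} 29, 309--315.

Quessy, J.-F., 2024, General construction of multivariate dependence structures with nonmonotone mappings and its applications, \emph{Statistical Science} 39.

Rubin, H., and K.-S. Song, 1995, Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise, \emph{Annals of Statistics} 23, 732--739.
\par\endgroup
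\end{document}
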